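\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\operatorname{E}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\la{\langle}
\def\ra{\rangle}
\allowdisplaybreaks

\begin{document}

\title{Recovering convergence rates of sample extremes\\ from four moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Consider maxima of iid variables with a finite fourth moment that are attracted to an extreme value law of index $\xi\in[-1,1/4)$. We show that their skewness and kurtosis determine the rate of convergence: an upper envelope of the quadratic Wasserstein distance to the limit has the same order as the envelope of an explicit expression in these two sequences. No smoothness or second-order condition is assumed. If four moments converge at a monotone rate $\varepsilon_n=O(\varepsilon_{2n})$, the Wasserstein distance is $O(\varepsilon_n^{1/2})$ and the Kolmogorov distance is $O(\varepsilon_n^{1/3})$. Both exponents are optimal, and three moments give no power bound. Mean square second-order expansions are also characterized by moments.
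\end{quote}

\section{Introduction}

Let $M_n$ be the largest of $n$ independent and identically distributed (iid) variables with distribution function $F$. Let $Y$ have the Gumbel law $\Lambda(x)=\exp(-e^{-x})$, and put $e_\xi(x)=(e^{\xi x}-1)/\xi$, with $e_0(x)=x$. The law $G_\xi$ of $e_\xi(Y)$ is the extreme value distribution of index $\xi$. We write $F\in D(G_\xi)$ if, for some $c_n>0$ and $d_n\in\mathbb R$,
\begin{equation}\label{doa}
\mathbb P(M_n\le c_nx+d_n)\to G_\xi(x),\qquad x\in\mathbb R.
\end{equation}
Denote the $r$-th moments of $(M_n-d_n)/c_n$ and of $G_\xi$ by $m_r(n)$ and $m_r$. For normal samples, Hall (1980) found that the best rate at which the normalized $|M_n|^t$ approaches $\Lambda$ is $1/\log n$ if $t\ne2$ and $1/\log^2n$ if $t=2$.

Zhou and Ling (2016) obtained the same two rates for densities, and Li and Peng (2016) obtained them for moments. Each result needed its own computation with the normal tail. Their agreement raises a general question: for an arbitrary $F$, how much does the speed of convergence of a few moments say about the speed in \eqref{doa}?

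Most earlier work goes from the distribution to the moments. Pickands (1968) proved convergence of moments, Nair (1981) expanded them for normal samples, and Peng and Nadarajah (2012) gave rates under second-order conditions. General rates in \eqref{doa} are derived from regularity of the tail, as in de Haan and Resnick (1996); see Ma and Tian (2025) for several distances in the normal case. In the reverse direction, Hill and Spruill (1994) related convergence of expected extremes to convergence in distribution, without rates. The closest analogue of what we seek lies outside extreme value theory. It is the fourth moment theorem on Wiener chaos of Nualart and Peccati (2005), whose optimal rate was found by Nourdin and Peccati (2015).

Here we prove a result of that kind for extremes, for $-1\le\xi<1/4$. The first two moments can always be matched by the choice of $c_n$ and $d_n$, so the information starts with the skewness. The skewness alone turns out to be insufficient. Together with the kurtosis, it gives the exact order of an upper envelope of the Wasserstein distance.

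We use three classical results. For the first, see Pickands (1968) or Resnick (1987, Proposition 2.1). The others are due to Wiener; see Korevaar (2004, Chapter II).
\begin{itemize}
\item[(P)] If \eqref{doa} holds, $r\in\mathbb N$, $r\xi<1$ and $\int_{-\infty}^0|x|^rdF<\infty$, then $m_r(n)\to m_r$.
\item[(W1)] If the Fourier transform of $J\in L^1(\mathbb R)$ has no zero, $y$ is bounded and continuous, and $J*y=0$, then $y=0$.
\item[(W2)] If $J,N\in L^1(\mathbb R)$, and the Fourier transform of $N$ has compact support on which that of $J$ has no zero, then $N=J*y$ for some $y\in L^1(\mathbb R)$.
\end{itemize}
Our compactness argument borrows the selection of P\'olya peaks from Drasin and Shea (1976) and the use of a defect measure from Lions (1985).

Section \ref{sec2} states the results and applies them to powered normal extremes. Section \ref{sec3} contains five lemmas and the proofs.

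\section{Main results}\label{sec2}

Fix $\xi\in[-1,1/4)$ throughout. Write $\la f\ra=\int f\,d\Lambda$ and $\|f\|=\la f^2\ra^{1/2}$. To standardize $f$ is to replace it by $(f-\la f\ra)/\|f-\la f\ra\|$. Let $z$ and $z_n$ be the standardizations of $e_\xi$ and of $x\mapsto F^{\leftarrow}(\Lambda(x+\log n))$. Then $z_n(Y)$ has the law of $(M_n-\E M_n)/\sqrt{\Var M_n}$. Both functions are nondecreasing, so
\[
W_n=\|z_n-z\|
\]
is the quadratic Wasserstein distance between the standardized laws. The errors in skewness and kurtosis are measured by
\[
\Delta_{r,n}=\big(\la z_n^r\ra-\la z^r\ra\big)/r,\qquad r=3,4.
\]
For $r=3,4$ define the following polynomials and weights, which depend only on $\xi$:
\[
p_r(y)=y^{r-1}-\la z^r\ra y-\la z^{r-1}\ra,\qquad
\pi_r(u)=\big\la p_r(z)\,(z-z(u))_+\big\ra .
\]
Given an integer $n_0\ge1$, put
\begin{align}
R_n&=\sum_{m\ge3n_0}\frac1m\Big[\pi_3\Big(\log\frac mn\Big)\Delta_{4,m}-\pi_4\Big(\log\frac mn\Big)\Delta_{3,m}\Big],\label{R}\\
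\Theta_n&=|\Delta_{3,n}|+|\Delta_{4,n}|+|R_n|^{1/2}.\nonumber
\end{align}
A change of $n_0$ alters $R_n$ by an exponentially small amount. Given $K>0$, the upper envelope of a nonnegative sequence is
\[
x_n^*=\max\Big\{(n_0/n)^K,\ \sup_{m\ge3n_0}x_m\min\big(1,(m/n)^K\big)\Big\}.
\]

\begin{theorem}\label{thm1}
For every $K>0$ there are $\delta,C>0$, depending only on $\xi$ and $K$, with the following property. Let $F$ be any distribution such that $0<\Var M_n<\infty$ and $W_n\le\delta$ for all $n\ge n_0$. Then, for all $n\ge3n_0$, we have $\E M_n^4<\infty$ and
\[
C^{-1}\Theta_n^*\le W_n^*\le C\,\Theta_n^*.
\]
\end{theorem}

By (P), we have $W_n\to0$, so that the theorem applies for large $n_0$, whenever
\begin{equation}\label{H}
F\in D(G_\xi)\qquad\text{and}\qquad\int_{-\infty}^0x^4\,dF(x)<\infty .
\end{equation}
Call a positive sequence $\varepsilon_n\downarrow0$ a \emph{rate} if $\varepsilon_n=O(\varepsilon_{2n})$. A rate satisfies $\varepsilon_n^*=O(\varepsilon_n)$ when $K$ is large. Hence, under \eqref{H} and for every rate,
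\begin{equation}\label{iff}
W_n=O(\varepsilon_n)\quad\Longleftrightarrow\quad
|\Delta_{3,n}|+|\Delta_{4,n}|=O(\varepsilon_n)\ \text{ and }\ R_n=O(\varepsilon_n^2).
\end{equation}

Let $\mathcal W_n$ and $\mathcal K_n$ be the quadratic Wasserstein distance and the Kolmogorov distance between the law of $(M_n-d_n)/c_n$ and $G_\xi$.

\begin{theorem}\label{thm2}
Assume \eqref{H}, and let $\varepsilon_n$ be a rate. If $m_r(n)-m_r=O(\varepsilon_n)$ for $r=1,2,3,4$, then
\[
\mathcal W_n=O(\varepsilon_n^{1/2}),\qquad\mathcal K_n=O(\varepsilon_n^{1/3}).
\]
If $-1\le\xi\le0$, there is an integer $r_0=r_0(\xi)$ such that \eqref{H} may be replaced by the condition that $m_r(n)\to m_r$ for all $r\le r_0$.
\end{theorem}

Further moments do not improve the exponents, and the fourth moment cannot be omitted.

\begin{theorem}\label{thm3}
\begin{itemize}
\item[(1).] For every rate $\varepsilon_n$ there are an $F$ satisfying \eqref{H} and constants $c_n,d_n$ such that $m_r(n)-m_r=O(\varepsilon_n)$ whenever $r\xi<1$. For this $F$, every normalization gives $\liminf\varepsilon_n^{-1/2}\mathcal W_n>0$ and $\liminf\varepsilon_n^{-1/3}\mathcal K_n>0$.
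\item[(2).] For all $a,b>0$ there are an $F$ satisfying \eqref{H} and constants $c_n,d_n$ such that $m_r(n)-m_r=O(n^{-b})$ for $r=1,2,3$. For this $F$, every normalization gives $\liminf n^a\min(\mathcal W_n,\mathcal K_n)>0$.
\end{itemize}
\end{theorem}

The last result concerns expansions. For $\rho\le0$ let
\[
H_\rho(x)=\int_0^xe^{\xi y}\int_0^ye^{\rho v}\,dv\,dy .
\]
This is the limit function of second-order regular variation (de Haan and Stadtm\"uller, 1996) on the logarithmic scale. Let $\phi_\rho$ be the linear combination of $1,z,H_\rho$ with $\la\phi_\rho\ra=\la z\phi_\rho\ra=0$ and $\la z^2\phi_\rho\ra=1$. Its existence is checked in Section \ref{sec3}, where \eqref{rrho} defines a constant $r_\rho$ depending only on $\xi$ and $\rho$.

\begin{theorem}\label{thm4}
Assume \eqref{H}. Let $\varepsilon_n$ have constant sign, with $|\varepsilon_n|\downarrow0$ regularly varying of index $\rho\le0$. Then $\|z_n-z-\varepsilon_n\phi_\rho\|=o(\varepsilon_n)$ if and only if
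\[
\Delta_{3,n}\sim\varepsilon_n,\qquad\Delta_{4,n}=O(\varepsilon_n),\qquad R_n/\varepsilon_n^2\to r_\rho .
\]
\end{theorem}

\begin{remark}\rm
A small, rapid oscillation of $z_n-z$ affects the moments essentially through its square, so a much smaller smooth perturbation can hide it in the skewness. The weights in \eqref{R} cancel everything linear in $z_n-z$, but they do not cancel this square. The restriction $\xi<1/4$ is needed for $G_\xi$ to have a kurtosis. We do not treat $\xi<-1$, where $G_\xi$ has an unbounded density. The constants $\delta$, $C$ and $r_0$ come from compactness and are not explicit.
\end{remark}

\begin{remark}\rm
For a normal sample $X_1,\dots,X_n$, the power $|M_n|^t$ equals the maximum of the variables $\operatorname{sgn}(X_i)|X_i|^t$ outside an event of probability $2^{-n}$. Let $0<t\ne2$ and $2\pi b_n^2\exp(b_n^2)=n^2$. By Theorem 2.1 of Li and Peng (2016), the normalized moments agree, up to $O(b_n^{-4})$, with those of $Y+b_n^{-2}(\frac{t-2}2Y^2-Y-1)$. Therefore
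\[
\Delta_{r,n}=(t-2)b_n^{-2}\int\pi_r(u)\,du+O(b_n^{-4}).
\]
The leading terms cancel in \eqref{R}, so $R_n=O(b_n^{-4})$. Now \eqref{iff} gives $W_n=O(1/\log n)$, and \eqref{exp1} below gives the matching lower bound. Thus Hall's rate, in the Wasserstein distance, follows from the moment expansion alone. For $t=2$ the same deduction would need the moments up to $O(b_n^{-8})$.
\end{remark}

\section{Proofs}\label{sec3}

In the lemmas, $F$ satisfies the hypothesis of Theorem \ref{thm1} with $\delta$ small. Up to Lemma \ref{lem3}, the constants $C,c>0$ and those implied by $O(\cdot)$ depend only on $\xi$ and $K$. Fix $\eta$ with $\max(\xi,0)<\eta<1/4$, and write $z'(x)=\kappa e^{\xi x}$.

We first pass to real sample sizes. Let $V(x)=F^{\leftarrow}(\Lambda(x+\log n_0))$, so that $V(s+Y)$ has distribution function $F^{n_0e^s}$. For $s\ge0$ let $V_s$ be the standardization of $V(s+\cdot)$, and put $f_s=V_s-z$ and $W(s)=\|f_s\|$. For $s\ge\log3$ put $\Delta_r(s)=(\la V_s^r\ra-\la z^r\ra)/r$,
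\[
R(s)=\int_{\log3-s}^\infty\big[\pi_3(u)\Delta_4(s+u)-\pi_4(u)\Delta_3(s+u)\big]du,
\]
and $\Theta=|\Delta_3|+|\Delta_4|+|R|^{1/2}$. The envelope of a function is
\[
x^*(s)=\max\Big\{e^{-Ks},\ \sup_{s'}x(s')\min(1,e^{K(s'-s)})\Big\},\qquad s\ge0 .
\]
It satisfies $x^*(s+u)\le x^*(s)\max(1,e^{-Ku})$.

There are numbers $B_u$, $A_{s,u}>0$ and $B_{s,u}$ such that $z(x+u)=e^{\xi u}z(x)+B_u$ and $V_s(x+u)=A_{s,u}V_{s+u}(x)+B_{s,u}$. Subtracting gives
\begin{equation}\label{shift}
f_s(x+u)=A_{s,u}f_{s+u}(x)+(A_{s,u}-e^{\xi u})z(x)+B_{s,u}-B_u,\qquad u\ge-s .
\end{equation}
For $0\le u\le\log2$ we have $\Lambda'(x-u)\le2\Lambda'(x)$ and $e^{-\xi u}\le2$. Standardizing a function at most doubles its distance from $z$. Hence
\begin{equation}\label{Wint}
W(s)\le6W_n,\qquad n=\lfloor n_0e^s\rfloor .
\end{equation}

\begin{lemma}\label{lem1}
There is $L=L(\xi,K)\ge K+2$ such that, with $h(u)=\max(e^{\eta u},e^{-Lu})$, for $s\ge0$ and $u\ge-s$,
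\begin{gather}
|A_{s,u}-e^{\xi u}|+|B_{s,u}-B_u|+\|f_s\|_{L^2[u,u+1]}\le CW^*(s)h(u),\label{loc2}\\
\sup_{[u,u+1]}|f_s|\le CW^*(s)^{2/3}h(u).\label{locinf}
\end{gather}
Moreover, for $s\ge1$,
\begin{equation}\label{left}
\int_{-\infty}^{-s}(1+|z|+|V_s|)^4\,d\Lambda\le C\exp(-ce^s).
\end{equation}
\end{lemma}
\noindent\textbf{Proof.} Let
\[
T_{s,u}=\begin{pmatrix}A_{s,u}&B_{s,u}\\0&1\end{pmatrix},\qquad
T_u=\begin{pmatrix}e^{\xi u}&B_u\\0&1\end{pmatrix}.
\]
Then $T_{s,u+v}=T_{s,u}T_{s+u,v}$ and $T_{u+v}=T_uT_v$. For $|u|\le1$, take $L^2[0,1]$ norms in \eqref{shift}. Since $1$ and $z$ are linearly independent,
\[
|T_{s,u}-T_u|\le CW(s)+CA_{s,u}W(s+u).
\]
As $W\le6\delta$ is small, this bounds $A_{s,u}$, and so $|T_{s,u}-T_u|\le C(W(s)+W(s+u))$.

The eigenvalues of $T_1$ are $1$ and $e^\xi$. In a suitable operator norm, and for small $\delta$, the matrices $T_1$ and $T_{s,1}$ therefore have norm at most $e^{\eta'}$ with a fixed $\eta'<\eta$. Telescoping the products gives $|T_{s,u}-T_u|\le C(1+u)e^{\eta'u}W^*(s)$ for $u\ge0$. For $u<0$ each factor has norm at most $C$, and telescoping gives $Ce^{C|u|}W^*(s)$. With \eqref{shift}, this proves \eqref{loc2}.

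The function $V_s$ is nondecreasing, and $z$ is Lipschitz on $[-1,2]$. So if $|f_s(x)|=y$ at some $x\in[0,1]$, then $|f_s|\ge y/2$ on an adjacent interval of length $c\min(1,y)$. Thus $\sup_{[0,1]}|f_s|\le CW(s)^{2/3}$, and \eqref{locinf} follows from \eqref{shift}.

Finally, Chebyshev's inequality gives $|V_0(y)|\le\Lambda(y)^{-1/2}$ for $y\le0$. Hence $|V_s(x)|\le Ce^{Ls}\exp(e^{-x-s}/2)$ for $x\le-s$. Since $2e^{-s}\le2/e<1$, this implies \eqref{left}. \qed

\medskip
We next record some properties of the weights. Put $g_r=p_r(z)\Lambda'$ and $w_r(u)=e^{-\xi u}\pi_r(u)$. Since $p_r(z)$ is orthogonal to $1$ and $z$,
\[
\pi_r(u)=\int_u^\infty(z(x)-z(u))g_r(x)\,dx=\int_{-\infty}^u(z(u)-z(x))g_r(x)\,dx .
\]
Differentiation gives
\begin{equation}\label{ode}
\frac{\pi_r'(u)}{z'(u)}=\int_{-\infty}^ug_r=-\int_u^\infty g_r,\qquad w_r''+\xi w_r'=\kappa g_r .
\end{equation}
These formulas show that $w_r$ and each of its derivatives is $O(e^{(3\eta-1)u})$ as $u\to\infty$ and $O(\exp(-e^{-u}/2))$ as $u\to-\infty$. In particular, $w_rh$ and $g_rh$ are integrable. Note also that $h(u+v)\le h(u)h(v)$ and $|z|\le Ch$. With $\hat w(\lambda)=\int e^{\lambda u}w(u)\,du$, we obtain
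\begin{equation}\label{hat}
w_3*g_4=w_4*g_3,\qquad\kappa\hat g_r(\lambda)=\lambda(\lambda-\xi)\hat w_r(\lambda)\quad(\Re\lambda\le\eta).
\end{equation}

\begin{lemma}\label{lem2}
Let $l_r(s)=\la p_r(z)f_s\ra$ and $q_r(s)=\frac12\la p_r'(z)f_s^2\ra$. For $s\ge\log3$ we have $l_r(s)=O(W^*(s))$, $q_r(s)=O(W^*(s)^2)$ and
\begin{equation}\label{exp1}
\Delta_r(s)=l_r(s)+q_r(s)+O(W^*(s)^{8/3}).
\end{equation}
For $s\ge3$,
\begin{align}
R(s)={}&\int_{-s/2}^\infty\big[\pi_3(u)q_4(s+u)-\pi_4(u)q_3(s+u)\big]du+O(W^*(s)^{8/3})\nonumber\\
&-\int_{-s/2}^\infty\big[w_3(u)l_4(s+u)-w_4(u)l_3(s+u)\big](A_{s,u}-e^{\xi u})\,du.\label{exp2}
\end{align}
Consequently $\Theta^*\le CW^*$.
\end{lemma}
\noindent\textbf{Proof.} Split $[-s,\infty)$ into unit intervals. The suprema of $h^4\Lambda'$ over them have a bounded sum, because $4\eta<1$. By \eqref{left}, the half-line $x<-s$ contributes $O(W^*(s)^3)$ to all integrals considered here. Lemma \ref{lem1} therefore gives the bounds for $l_r$ and $q_r$. For $s\ge1$ it also gives $\la V_s^4\ra\le C$ and
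\[
\frac{\la V_s^r\ra-\la z^r\ra}r=\la z^{r-1}f_s\ra+\frac{r-1}2\la z^{r-2}f_s^2\ra+O(W^*(s)^{8/3}).
\]
Since $V_s$ and $z$ are standardized,
\begin{equation}\label{orth}
\la f_s\ra=0,\qquad\la zf_s\ra=-\tfrac12\|f_s\|^2,
\end{equation}
and \eqref{exp1} follows.

Let $U(x)=V_s(x)\mathbb I\{x\ge-s\}$, so that $|U|\le Ch$. By \eqref{hat} and Fubini's theorem,
\[
\int\big[w_3(u)\la p_4(z)U(u+\cdot)\ra-w_4(u)\la p_3(z)U(u+\cdot)\ra\big]du=0 .
\]
The range $u<-s/2$ contributes $O(\exp(-ce^{s/2}))$. For $u\ge-s/2$, \eqref{left} at $s+u$ gives
\[
\la p_r(z)U(u+\cdot)\ra=A_{s,u}l_r(s+u)+O\big(h(u)\exp(-ce^{s/2})\big).
\]
Thus
\[
\int_{-s/2}^\infty\big[w_3(u)l_4(s+u)-w_4(u)l_3(s+u)\big]A_{s,u}\,du=O(W^*(s)^3).
\]
The range $u<-s/2$ is equally negligible in $R(s)$. Insert \eqref{exp1} in the rest of $R(s)$ and subtract the last display to obtain \eqref{exp2}. By \eqref{loc2}, $R(s)=O(W^*(s)^2)$. This also holds for $s\le3$, where $W^*\ge e^{-3K}$. So $\Theta\le CW^*$, and taking envelopes finishes the proof. \qed

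\begin{lemma}\label{lem3}
Let $s\ge\log3$, $n=\lfloor n_0e^s\rfloor$ and $j=\lceil2K\rceil$. Let $\ell_0,\dots,\ell_j$ be the Lagrange interpolation weights at the point $n_0e^s$ for the nodes $n,\dots,n+j$. Then
\[
\Delta_r(s)=\sum_i\ell_i\Delta_{r,n+i}+O(e^{-2Ks}),\qquad R(s)=\sum_i\ell_iR_{n+i}+O(e^{-2Ks}).
\]
Moreover, $\Theta^*(s)\asymp\Theta_n^*$ and $W^*(s)\asymp W_n^*$.
\end{lemma}
\noindent\textbf{Proof.} Each derivative of $\Lambda'$ is bounded by a multiple of $\Lambda'(\cdot+1/20)$. Also $\la V_{s-1/20}^4\ra\le C$, since $s-1/20>1$. Hence, for $r\le4$, the derivatives of $u\mapsto\int V_s(x)^r\Lambda'(x-u)dx$ at $u=0$ are bounded uniformly in $s$. So $\Delta_r(s)$ has bounded derivatives of every order. As a function of $t=n_0e^s$, its $i$-th derivative is $O(t^{-i})$, and the interpolation remainder gives the first formula.

Define $R_t$ for real $t$ by \eqref{R}. Differentiating the weights shows that its $i$-th derivative is $O(t^{-i})$, so it can be interpolated in the same way. Now compare the sum $R_t$ with the integral $R(s)$ by the Euler--Maclaurin formula of order $j$. The boundary terms at $3n_0$ are $O(\exp(-ce^s))$, and the remainder is at most
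\[
Ct^{-j}\sum_{i\le j}\int e^{-ju}\big(|\pi_3^{(i)}(u)|+|\pi_4^{(i)}(u)|\big)du=O(t^{-j}).
\]
This proves the second formula. The $\ell_i$ are bounded, and they equal $1,0,\dots,0$ when $t$ is an integer. The comparison of envelopes follows from this and \eqref{Wint}. \qed

\medskip
The next lemma has two uses. By its first part, the skewness detects every weak limit of the rescaled error. By its second part, $R$ detects the oscillations lost in that limit.

\begin{lemma}\label{lem4}
\begin{itemize}
\item[(1).] $\hat w_3(\lambda)\ne0$ whenever $\Re\lambda\le\xi$.
\item[(2).] $\hat w_3(\lambda)\hat w_4(\lambda-1)\ne\hat w_4(\lambda)\hat w_3(\lambda-1)$ for real $\lambda\le\xi$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof.} Let $\pi$ be a nontrivial real combination of $\pi_3$ and $\pi_4$, and let $p$ and $w$ be the corresponding combinations of the $p_r$ and the $w_r$. Both $\pi$ and $\pi'/z'$ vanish at $\pm\infty$. If $\pi$ has $j$ distinct real zeros, then $p$ has at least $j+2$, by \eqref{ode} and Rolle's theorem. So $\pi_3$ has no zero, which proves (1) for real $\lambda$, and $\pi$ has at most one zero.

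If (2) failed, some such $w$ would satisfy $\hat w(\lambda)=\hat w(\lambda-1)=0$. It would change sign at exactly one point $u_0$. Then $w(u)e^{\lambda u}(e^{-u}-e^{-u_0})$ would have constant sign and zero integral, which is impossible.

It remains to show that $\hat g_3(\lambda)\ne0$ when $\tau=\Im\lambda>0$. Now $\hat g_3(\lambda)$ is the (bilinear) covariance of $e^{\lambda Y}$ with a real quadratic polynomial in $e_\xi(Y)$. So it suffices to show that
\[
Q_\xi=\frac{\Cov(e_\xi(Y)^2,e^{\lambda Y})}{\Cov(e_\xi(Y),e^{\lambda Y})}
\]
is well defined and not real. Let $\xi\ne0$ and $\varphi(\lambda)=\Gamma(1-\xi-\lambda)/\Gamma(1-\lambda)$. From $\E e^{\lambda Y}=\Gamma(1-\lambda)$ we get
\[
2+\xi Q_\xi=\frac{\varphi(\lambda)\varphi(\lambda+\xi)-\varphi(0)\varphi(\xi)}{\varphi(\lambda)-\varphi(0)}=\varphi(\xi)+T,
\qquad
T=\varphi(\lambda)\frac{\varphi(\lambda+\xi)-\varphi(\xi)}{\varphi(\lambda)-\varphi(0)} .
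\]
If $\xi=-1$, then $T=1-\lambda$ is not real.

Let $\xi>-1$, and let $a$ lie between $0$ and $\xi$. The beta integral, continued analytically in $\xi$, gives
\[
\varphi(\lambda+a)-\varphi(a)=\frac1{\Gamma(\xi)}\int_0^1y^{-\xi-a}(y^{-\lambda}-1)(1-y)^{\xi-1}dy=\frac{\lambda S(a)}{\Gamma(\xi)} .
\]
Here $S(a)=\sum_{j\ge0}\gamma_jx_j\zeta_j$, the numbers $\gamma_j>0$ are the Taylor coefficients of $(1-y)^{\xi-1}$, and
\[
x_j=\frac1{j+1-\xi-a},\qquad\zeta_j=\frac1{j+1-\xi-a-\lambda}=\frac{\sin\omega_j}\tau e^{i\omega_j}.
\]
Both $x_j>0$ and $\omega_j\in(0,\pi/2)$ decrease with $j$. Thus $S(a)\ne0$ and $\arg S(a)\in(0,\pi/2)$. Since $S'=\sum\gamma_jx_j\zeta_j(x_j+\zeta_j)$, symmetrization gives
\begin{align*}
2\Im(S'\overline S)=\sum_{j,k}\gamma_j\gamma_kx_jx_k|\zeta_j\zeta_k|\Big\{&(x_j-x_k)\sin(\omega_j-\omega_k)\\
&+\frac{\cos(\omega_j-\omega_k)-\cos(\omega_j+\omega_k)\cos(2\omega_j-2\omega_k)}\tau\Big\}.
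\end{align*}
Every term is positive, because $|\cos(\omega_j+\omega_k)|<\cos(\omega_j-\omega_k)$. So $\arg S(\xi)-\arg S(0)$ has the sign of $\xi$, and its modulus is less than $\pi/2$. The same is true of
\[
\arg\varphi(\lambda)=\int_0^\xi\sum_{j\ge0}\frac\tau{|j+1-a-\lambda|^2}\,da,
\]
since $1-a-\Re\lambda>1/2$ and $\sum_{j\ge0}\tau/((j+\frac12)^2+\tau^2)=\frac\pi2\tanh\pi\tau$. Hence $0<|\arg T|<\pi$, and $T$ is not real.

For the Gumbel case, fix $\lambda$ with $\Re\lambda\le0$ and let $\xi\downarrow0$. We have
\[
\Cov(Y,e^{\lambda Y})=\lambda\Gamma(1-\lambda)\sum_{j\ge1}\frac1{j(j-\lambda)}\ne0,
\]
so $Q_\xi\to Q_0$ and $T\to1$. Also $\arg T\ge\arg\varphi(\lambda)\ge\xi\tau/|1-\lambda|^2$. Therefore $\Im Q_0\ge\tau/|1-\lambda|^2>0$. \qed

\medskip
Let $\mathcal A$ be the span of $1$ and $z$. It is the kernel of the operator $f\mapsto f''-\xi f'$, which sends $H_\rho$ to $e^{(\xi+\rho)x}$. By \eqref{ode}, $\la p_3(z)H_\rho\ra=\hat w_3(\xi+\rho)/\kappa\ne0$. So $\phi_\rho$ exists and is unique, and
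\begin{equation}\label{phishift}
\phi_\rho(\cdot+u)-e^{(\xi+\rho)u}\phi_\rho\in\mathcal A .
\end{equation}
Put $\alpha(u)=\la z\,\phi_\rho(\cdot+u)\ra$ and
\begin{align}
r_\rho={}&\frac12\int e^{2\rho u}\big[\pi_3(u)\la p_4'(z)\phi_\rho^2\ra-\pi_4(u)\la p_3'(z)\phi_\rho^2\ra\big]du\nonumber\\
&-\int e^{\rho u}\big[w_3(u)\la p_4(z)\phi_\rho\ra-w_4(u)\big]\alpha(u)\,du.\label{rrho}
\end{align}
In the following lemma $F$ and $n_0$ may depend on $k$, although the notation does not show this.

\begin{lemma}\label{lem5}
Let $\rho\in[-K,0]$, $\theta\in\{0,1\}$, $0\ne\delta_k\to0$ and $W^*(s_k)=O(|\delta_k|)$. Suppose that, for some $C_1$ and every real $u$,
\begin{equation}\label{peak}
\limsup_k\frac{W(s_k+u)}{|\delta_k|}\le C_1e^{\rho u},\qquad\frac{\Delta_3(s_k+u)}{\delta_k}\to\theta e^{\rho u}.
\end{equation}
Then $\|f_{s_k}/\delta_k-\theta\phi_\rho\|\to0$ if and only if $R(s_k+y)/\delta_k^2\to\theta r_\rho e^{2\rho y}$ for every real $y$.
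\end{lemma}
\noindent\textbf{Proof.} We may pass to subsequences freely. Since $e^{-Ks_k}=O(|\delta_k|)$, we have $s_k\to\infty$. Put $\psi_{k,u}=f_{s_k+u}/\delta_k$. For fixed $u$, Lemma \ref{lem1} shows that $A_{s_k,u}\to e^{\xi u}$ and that
\begin{equation}\label{modA}
\psi_{k,0}(\cdot+u)-A_{s_k,u}\psi_{k,u}\quad\text{is a bounded sequence in }\mathcal A .
\end{equation}
It also shows that the integrals of $(1+|z|)^3|\psi_{k,u}|$ and $(1+|z|)^2\psi_{k,u}^2$ with respect to $d\Lambda$ are uniformly small outside large compact sets.

\emph{Step 1: the weak limit.} Let $\psi_{k,0}\to\psi$ weakly in $L^2(d\Lambda)$, and put $\psi_0=\psi-\theta\phi_\rho$. By \eqref{loc2}, $\|\psi_0\|_{L^2[u,u+1]}=O(h(u))$. From \eqref{exp1} and \eqref{phishift}, together with \eqref{peak} and \eqref{modA},
\[
\int g_3(x)\psi_0(x+u)\,dx=0\qquad\text{for all }u.
\]
Take $\chi\in C_c^\infty(\mathbb R)$, and set
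\[
\chi^\sharp=\chi''+\xi\chi',\qquad I(u)=\int\chi^\sharp(x)\psi_0(x+u)\,dx .
\]
The function $\chi^\sharp$ annihilates $\mathcal A$, so \eqref{phishift}, \eqref{peak} and \eqref{modA} give $I(u)=O(e^{(\xi+\rho)u})$ on the whole line. Since $w_3*\chi^\sharp=\kappa g_3*\chi$, we also have $\int w_3(x)I(x+u)\,dx=0$ for all $u$. By Lemma \ref{lem4}(1), the Fourier transform of $w_3(x)e^{(\xi+\rho)x}$ has no zero. Hence $I=0$ by (W1).

As $\chi$ is arbitrary, $\psi_0\in\mathcal A$. By \eqref{orth}, $\psi_0$ is also orthogonal to $\mathcal A$, so $\psi_0=0$. Using \eqref{modA}, \eqref{phishift} and \eqref{orth} again, we get $\psi_{k,u}\to\theta e^{\rho u}\phi_\rho$ weakly for every $u$. The inner product of \eqref{shift} with $z$ then gives
\begin{equation}\label{Alim}
(A_{s_k+y,u}-e^{\xi u})/\delta_k\to\theta e^{\rho y}\alpha(u).
\end{equation}

\emph{Step 2: the defect.} Along a subsequence,
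\[
(\psi_{k,0}-\theta\phi_\rho)^2dx\to e^{2(\xi+\rho)x}\nu(dx)
\]
vaguely, for a measure $\nu\ge0$. Along this subsequence, $\|\psi_{k,0}-\theta\phi_\rho\|\to0$ if and only if $\nu=0$. Weak and strong convergence coincide in $\mathcal A$, so \eqref{modA} yields
\[
\psi_{k,u}-\theta e^{\rho u}\phi_\rho=e^{-\xi u}(\psi_{k,0}-\theta\phi_\rho)(\cdot+u)+o(1)\quad\text{in }L^2_{\rm loc}.
\]
Together with \eqref{peak}, this gives $\sup_u\nu[u,u+1]<\infty$. It also gives
\[
\frac{q_r(s_k+u)}{\delta_k^2}\to\frac{e^{2\rho u}}2\Big(\theta\la p_r'(z)\phi_\rho^2\ra+\int v_r(x-u)\,\nu(dx)\Big),
\]
where $v_r(x)=p_r'(z(x))e^{2(\xi+\rho)x}\Lambda'(x)$. Similarly, $l_r(s_k+u)/\delta_k\to\theta e^{\rho u}\la p_r(z)\phi_\rho\ra$. Insert these limits and \eqref{Alim} in \eqref{exp2}. Lemmas \ref{lem1} and \ref{lem2} justify dominated convergence, and we obtain
\begin{equation}\label{Rlim}
\frac{R(s_k+y)}{\delta_k^2}\to e^{2\rho y}\Big(\theta r_\rho+\frac12\int J(x-y)\,\nu(dx)\Big),
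\end{equation}
where
\[
J=(\pi_3e^{2\rho\,\cdot})*v_4-(\pi_4e^{2\rho\,\cdot})*v_3 .
\]
The function $J$ is continuous and decays exponentially at both ends. It remains to prove that $\nu=0$ if the integral in \eqref{Rlim} vanishes for every $y$.

\emph{Step 3: positivity.} Put $\lambda=\xi+2\rho$. Since $\Lambda''=(e^{-x}-1)\Lambda'$, integration by parts gives
\[
\kappa\int v_r=\int(p_r\circ z)'(x)\,e^{\lambda x}\Lambda'(x)\,dx=(1-\lambda)\hat g_r(\lambda)-\hat g_r(\lambda-1).
\]
By \eqref{hat} and Lemma \ref{lem4}(2),
\[
\int J=-\frac{(\lambda-1)(\lambda-1-\xi)}{\kappa^2}\big[\hat w_3(\lambda)\hat w_4(\lambda-1)-\hat w_4(\lambda)\hat w_3(\lambda-1)\big]\ne0 .
\]
So the Fourier transform of $J$ has no zero near the origin. By (W2), for small $a>0$ the Fej\'er kernel $N(x)=x^{-2}\sin^2(ax)$ is the convolution of $J$ with an integrable function. Since $\int|J(x-y)|\nu(dx)$ is bounded in $y$, Fubini's theorem gives $\int N(x-y)\nu(dx)=0$ for all $y$. Both $N$ and $\nu$ are nonnegative, and $N>0$ near the origin. Hence $\nu=0$. \qed

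\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} By Lemmas \ref{lem2} and \ref{lem3}, it remains to prove that $W^*\le C\Theta^*$ when $\delta$ is small. Suppose this fails for every choice of $\delta$ and $C$. Then for each large $k$ there are a distribution and a point $t_k\ge0$ with
\[
\sup_sW(s)\le1/k,\qquad W^*(t_k)\ge ke^{Kk}\Theta^*(t_k).
\]
Let $P_k$ be the convex $C^1$ function that vanishes on $[t_k,\infty)$, has second derivative $K/k$ on $(t_k-k,t_k)$, and has slope $-K$ further to the left. Then
\[
K(t_k-s)_+-Kk\le P_k(s)\le K(t_k-s)_+ .
\]
Since $W^*(t_k)>\Theta^*(t_k)\ge e^{-Kt_k}$, we have $\sup_sW(s)e^{-P_k(s)}\ge W^*(t_k)$. Choose $s_k$ at which $We^{-P_k}$ is at least half its supremum, and put $\delta_k=W(s_k)$. Then $\delta_k\to0$,
\[
W(s_k+u)\le2\delta_k\exp\{P_k(s_k+u)-P_k(s_k)\}\qquad(u\ge-s_k),
\]
and
\[
e^{-Ks_k}\le\Theta^*(s_k)\le\Theta^*(t_k)e^{Kk+P_k(s_k)}\le2\delta_k/k .
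\]
As $-K\le P_k'\le0$, these two displays give $W^*(s_k)\le2\delta_k$.

Along a subsequence $P_k'(s_k)\to\rho\in[-K,0]$, and then $P_k(s_k+u)-P_k(s_k)\to\rho u$. Moreover $\Theta(s_k+u)=o(\delta_k)$ for each $u$. So \eqref{peak} holds with $\theta=0$, and $R(s_k+u)=o(\delta_k^2)$. Lemma \ref{lem5} gives $\|f_{s_k}\|/\delta_k\to0$. This is a contradiction, because the ratio equals $1$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.} Choose $K$ such that $\varepsilon_m=O((n/m)^K\varepsilon_n)$ uniformly for $m\le n$. The hypothesis gives $\Delta_{r,n}=O(\varepsilon_n)$, and then $R_n=O(\varepsilon_n)$ by the decay of $\pi_r$. Since $W_n\to0$, Theorem \ref{thm1} yields $W_n=O(\varepsilon_n^{1/2})$. The mean and standard deviation of $(M_n-d_n)/c_n$ are within $O(\varepsilon_n)$ of their limits, so $\mathcal W_n=O(\varepsilon_n^{1/2})$. The density of $G_\xi$ is bounded. Chebyshev's inequality for an optimal coupling therefore gives $\mathcal K_n\le Cy+\mathcal W_n^2/y^2$ for all $y>0$. Take $y=\varepsilon_n^{1/3}$.

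For the last assertion we only have to recover $W_n\to0$. Take $\delta$ from Theorem \ref{thm1} with $K=1$. If $-1\le\xi\le0$, then $z(Y)$ has a finite moment generating function near the origin. By the method of moments, there is $r_0\ge4$ such that every standardized law whose first $r_0$ moments are within $1/r_0$ of those of $z(Y)$ is within Wasserstein distance $\delta$ of it. Convergence of $r_0$ moments thus gives $W_n\le\delta$ for large $n$, as well as $\Theta_n^*\to0$. Theorem \ref{thm1} then gives $W_n\to0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}.} Let $\vartheta$ be a bounded function that vanishes near $-\infty$ and tends to $0$ at $+\infty$, with $x+\vartheta(x)$ nondecreasing. Let $F$ be the law of $e_\xi(Y+\vartheta(Y))$. With $c_n=n^\xi$, $d_n=e_\xi(\log n)$ and $s=\log n$, the normalized maximum has the law of
\[
e_\xi\big(Y+\vartheta(Y+s)\big).
\]
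In particular, \eqref{H} holds.

(1). For integers $j\ge1$ let $I_j$ be the interval with midpoint $j$ and length $\min(1/2,\varepsilon_{\lceil e^j\rceil}^{1/3})$. Put $\vartheta(x)=j-x$ on $I_j$, and $\vartheta=0$ elsewhere. Then
\[
m_r(n)-m_r=\sum_j\int_{I_j-s}\big[e_\xi(j-s)^r-e_\xi(x)^r\big]\Lambda'(x)\,dx .
\]
Each integrand vanishes at the midpoint of its interval. So the $j$-th term is at most $|I_j|^3$ times a bound for the second derivative of the integrand. If $r\xi<1$, this bound decays exponentially as $j-s\to\infty$, and faster than every exponential as $j-s\to-\infty$. Since $\varepsilon_n$ is a rate, the sum is $O(\varepsilon_n)$.

The interval $I_{\lfloor s\rfloor}$ gives $M_n$ an atom of mass $p\ge c\varepsilon_n^{1/3}$. As $G_\xi$ has a bounded density, every normalization has $\mathcal K_n\ge p/2$ and $\mathcal W_n^2\ge cp^3$.

(2). Decreasing $a$ if necessary, assume that $\xi\ne ja$ for all integers $j\ge1$. Choose an integer $N\ge\max(2,b/a)$ and put
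\[
\vartheta(x)=\chi(x-x_0)\Big(\frac{e^{-ax}}{2a}\sin(e^{ax})+\sum_{j=2}^Na_je^{-jax}\Big),
\]
where $\chi$ is smooth, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Whatever the $a_j$, we have $|\vartheta'|<1$ if $x_0$ is large.

For $r\le3$, expand $z(x+\vartheta(x+s))^r$ to order $N$ in $\vartheta$ and integrate against $d\Lambda$. The remainder is $O(n^{-Na})$. Terms containing a factor $\exp(imn^ae^{ax})$ with $m\ne0$ are smaller than every power of $1/n$, by repeated integration by parts. In the other terms, the cutoff can be removed with an equally small error. Hence
\[
\Delta_{3,n}=\sum_{j=2}^N\big(\kappa\hat g_3(\xi-ja)\,a_j+E_j\big)n^{-ja}+O(n^{-Na}),
\]
where $E_j$ depends only on $\xi$, $a$ and $a_2,\dots,a_{j-1}$. By \eqref{hat} and Lemma \ref{lem4}(1), $\hat g_3(\xi-ja)\ne0$. We can therefore choose $a_2,\dots,a_N$ in turn so that $\Delta_{3,n}=O(n^{-b})$. Renormalizing to match the first two moments exactly proves the assertion about moments.

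Now take any normalization. Its quantile error has the form
\[
D_n(x)=\alpha_ne_\xi(x+\vartheta(x+s))+\beta_n-e_\xi(x).
\]
If $\min(\mathcal W_n,\mathcal K_n)$ is below a small constant, then $\|D_n\|_{L^2[0,1]}\le C\min(\mathcal W_n,\mathcal K_n)$. For large $n$ it follows that $\alpha_n\in[1/2,2]$ and that $\beta_n$ is bounded. Integrate $D_n$ against $\chi_0(x)\sin(n^ae^{ax})$, where $\chi_0\ge0$ is smooth, nonzero and supported in $(0,1)$. The sine term of $\vartheta$ contributes at least $cn^{-a}$, and all other terms contribute $O(n^{-2a})$. Thus $\|D_n\|_{L^2[0,1]}\ge cn^{-a}$ for large $n$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm4}.} Take $K>-\rho$. By \eqref{iff}, either side of the claimed equivalence implies $W_n^*=O(\varepsilon_n)$ and $\Delta_{4,n}=O(\varepsilon_n)$. If the expansion of $z_n$ holds, then \eqref{exp1} gives $\Delta_{3,n}\sim\varepsilon_n$, because $\|p_3(z)\|<\infty$ and $\la p_3(z)\phi_\rho\ra=1$. We may therefore assume these three properties in both directions.

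Put $s_k=\log(k/n_0)$ and $\delta_k=\varepsilon_k$. The weights in Lemma \ref{lem3} sum to one, and its error terms are $o(\varepsilon_n^2)$. With regular variation and \eqref{Wint}, this shows that \eqref{peak} holds with $\theta=1$. It also shows that $R_n/\varepsilon_n^2\to r_\rho$ if and only if $R(s_k+y)/\delta_k^2\to r_\rho e^{2\rho y}$ for every $y$. The theorem now follows from Lemma \ref{lem5}. \qed

\end{document}
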